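\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib,fullpage,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\hS}{\hat\Sigma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\FT}{FT}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\bf Optimal Knowledge Transfer for Principal Component Analysis under Unknown Noise Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
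\maketitle

\begin{abstract}
We determine how much a target principal component analysis (PCA) study can gain from related Gaussian studies when the sample sizes are proportional to the dimension and the noise is not white. The leading eigenspaces may overlap in any way, the noise spectra are arbitrary and unknown, and every study may lie below its own spectral threshold. Any two studies have either the same noise covariance or independently oriented ones. We construct a two-step polynomial-time estimator whose only input besides the data is the target rank. For every $\alpha>0$, it is asymptotically as accurate as an oracle that knows all eigenvalues and all angles between the leading eigenvectors and is given a fraction $1-\alpha$ of the target sample. No identifiability or separation condition is needed. For independently oriented noise we remove the slack $\alpha$ and compute the optimal risk exactly, from a finite system of matrix equations. The formula shows that the recoverable directions form a common invariant subspace of the studies, and it gives the sharp threshold for recovery. In particular, one recoverable shared direction in general position makes every private direction of the target weakly recoverable, however small the eigenvalue gaps are.
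\end{abstract}

\section{Introduction}\label{sec:intro}

When a study is too small for PCA to be reliable, it is natural to borrow from related ones. \citet{li2024} gave this problem a flexible formulation. The leading eigenspace of each study splits into a shared and a private part. The shared part need not be spanned by eigenvectors, the remaining eigenvalues need not be equal, and the informative sources are not known in advance. They estimate the shared part by a Grassmannian barycenter of the individual PCA projectors, project it out of the target data, and fine-tune by a second PCA. They prove upper bounds on the error, select sources under a separation condition, and explain the gain by the larger eigenvalue gap $\delta_{\rm p}$ of the projected problem.

Three questions remain. What is the smallest error that any method can reach? What is lost by not knowing which sources help, and how? Does the eigenvalue gap decide what can be transferred? In this article we answer them when the sample sizes are comparable to the dimension. In this regime individual PCA is inconsistent, and below the threshold of \citet{bbp} it carries no information at all.

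\subsection{Knowledge transfer framework}

For $k=0,\dots,K$, study $k$ consists of $n_k$ independent $N(0,\Sigma_k^*)$ vectors in $\R^p$, with sample covariance $\hS_k$. Given the covariance matrices, the studies are independent. The aim is the projector $P_0^*$ onto the leading $r_0$ eigenvectors of the target covariance $\Sigma_0^*$.

Let the $p\times m$ column orthogonal matrix $U$ span the signal directions of all studies together. The studies are partitioned into \emph{batches}, and those in one batch have the same noise, as when they use the same instrument. For $k$ in batch $b$,
\begin{equation}\label{eq:model}
\Sigma_k^*=U_b\Lambda_kU_b^\top+U_b^\perp O_bD_bO_b^\top(U_b^\perp)^\top,\qquad U_b=UE_b .
\end{equation}
Here $E_b$ is column orthogonal, $\Lambda_k$ is positive definite, $D_b$ is diagonal, $U_b^\perp$ completes $U_b$ to an orthogonal matrix, and the $O_b$ are independent Haar orthogonal matrices. We collect the sample sizes, $m$, the partition and all $E_b,\Lambda_k,D_b$ in a parameter $\theta$.

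When every batch is a single study, $U_k=UE_k$ can be taken to be the leading eigenvectors of study $k$. Since $U_j^\top U_k=E_j^\top E_k$ is unrestricted, \eqref{eq:model} then contains every arrangement of shared subspaces, private subspaces and useless sources in \citet{li2024}. The geometric restriction is that the noise eigenvectors of different batches are unrelated.

An estimator is a data-dependent projector $\tilde P$ of rank $r_0$. Its risk is
\[
R(\tilde P;\theta)=\E\|\tilde P-P_0^*\|_F^2=2r_0-2\E\tr(\tilde PP_0^*),
\]
where the expectation covers the data, the $O_b$ and a uniformly distributed $U$. Let $R^*_\alpha(\theta)$ be the smallest risk of an \emph{oracle} that knows $\theta$ and sees all sources and the first $\lfloor(1-\alpha)n_0\rfloor$ target observations. Write $R^*=R^*_0$.

Our estimator is rotation equivariant, so its risk is the same for every fixed $U$. By invariance, $R^*$ is also the minimax risk over $U$. If there is one batch, or if all $D_b$ are multiples of the identity, then $R^*$ is the ordinary minimax risk over all simultaneous rotations of a fixed tuple of covariance matrices.

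\subsection{Closely related works and our contributions}

Rates of convergence for shared or transferred subspaces were studied by \citet{fan2019}, \citet{yangma}, \citet{song}, \citet{liuweng} and \citet{magao}. These results hold up to constants, so they do not rank methods in our regime, where all errors are of order one. \citet{lizeng} allow proportional dimension and general noise spectra. They give a method for exactly common eigenvectors that are above the threshold in every study.

Exact results for several data matrices have been obtained under white noise. \citet{reeves} and \citet{rossetti} analyse Bayes estimation and message passing with known parameters, and \citet{baharav} analyse weighted spectral methods. Sharp thresholds and optimal algorithms for correlated spikes are due to \citet{keup}, \citet{zli} and \citet{du} for two views, and to \citet{yangsenlu} for several Wigner matrices. For one spiked matrix with rotationally invariant noise of known law, \citet{barbier} predict the Bayes error by the replica method, and \citet{dudeja} prove optimality within a class of iterative algorithms. We know of no exact optimality result for several studies with non-white noise, even with known parameters.

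Our contributions are as follows. Theorem \ref{theo:adapt} shows that one estimator matches the oracle uniformly in $\theta$, although $\theta$ contains of order $p$ unknown noise eigenvalues. Theorem \ref{theo:risk} gives the exact optimal risk, among all estimators, for independently oriented noise. Theorem \ref{theo:structure} identifies the directions that can be recovered. The key step is to show that the posterior score of $U$ is asymptotically a \emph{linear} function of $U$, with coefficients that are polynomials in the $\hS_k$. Everything that can be learned then lies in the approximate null space of this linear map. No free energy has to be computed.

Several ingredients are borrowed. Integration by parts on the orthogonal group is the Schwinger--Dyson method \citep{cgm}. The filter \eqref{eq:filter} is the reciprocal of the eigenvector kernel of \citet{ledoit}, and an analogous density ratio appears in \citet{dudeja}. The operator \eqref{eq:J} is a relative of the Bethe Hessian \citep{saade} and of the matrices used by \citet{du} and \citet{yangsenlu}. System \eqref{eq:fp} has the form of expectation consistent inference \citep{opper} and of operator-valued subordination \citep{bms}, and the series in Lemma \ref{lem:resolvent} follows \citet{haagerup} and \citet{lehner}. Estimating powers of a covariance matrix by products over distinct observations is in the spirit of \citet{kong}.

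\subsection{Organization and notations}

Section \ref{sec:meth} presents the algorithms, Section \ref{sec:theo} the theory, and Section \ref{sec:ex} two examples. All proofs are in the supplementary material.

We write $P_L$ for the projector onto a subspace $L$, $\|\cdot\|_2$ for the operator norm, and $\preceq$ for the positive semidefinite order. The space $\R^{p\times m}$ carries the Frobenius inner product, and $\Tr$ is the trace of a linear operator on it. The eigenvalues of $\Sigma_0^*$ are $\lambda_1\ge\dots\ge\lambda_p$, and $\delta_0=\lambda_{r_0}-\lambda_{r_0+1}$. All limits are taken as $p\to\infty$ with $K$ fixed.

\section{Methodology}\label{sec:meth}

\subsection{Oracle knowledge transfer}\label{sec:oracle}

Suppose first that $\theta$ is known and every batch is a single study. Consider one study with $n/p\to c$ whose noise eigenvalues have limiting distribution $\nu$, and put
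\[
\psi(w)=w+\frac wc\int\frac{t}{w-t}\,d\nu(t).
\]
For $z$ in the upper half-plane $\mathbb C^+$, let $w(z)$ be the root of $\psi(w)=z$ in $\mathbb C^+$, extended to $z>0$ by continuity. Let $\mu$ be the limiting spectral distribution of $\hS$. For a population eigenvector $u$ with eigenvalue $\ell>\max\operatorname{supp}\nu$, let $\mu_\ell$ be the limiting spectral measure of $\hS$ at $u$, so that $u^\top f(\hS)u\to\int f\,d\mu_\ell$. Our filter is the density
\begin{equation}\label{eq:filter}
\varphi_\ell(x)=\frac{d\mu}{d\mu_\ell}(x)=\frac{c\,x\,|w(x)-\ell|^2}{\ell\,|w(x)|^2},\qquad x>0 .
\end{equation}
Lemma \ref{lem:filter} gives its value at $0$ and shows that it is continuous on $\operatorname{supp}\mu_\ell$. We extend it from that set to a bounded continuous function on $\R$.

Write $\Lambda_k=\diag(\ell_{k,1},\dots,\ell_{k,r_k})$, let $e_{k,i}\in\R^m$ be the columns of $E_k$, and let $\varphi_{k,i}$ be the filter of study $k$ at $\ell_{k,i}$. Define a self-adjoint operator on $\R^{p\times m}$ by
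\begin{equation}\label{eq:J}
\cJ_p(Y)=Y+\sum_{k=0}^K\sum_{i=1}^{r_k}\big\{\varphi_{k,i}(\hS_k)-I_p\big\}\,Y\,e_{k,i}e_{k,i}^\top .
\end{equation}
Informally, given the data, $U$ behaves like a centred Gaussian matrix with precision $p\cJ_p$, except for its component in the null space of $\cJ_p$. Only that component can be estimated. The operator $\cJ_p$ takes the place of the averaged projector in the barycenter, and it uses the whole spectrum of every study.

For any operator $\cJ$ on $\R^{p\times m}$ and $\epsilon>0$, let $L(\cJ,\epsilon)\subset\R^p$ be the span of all columns of the right singular vectors of $\cJ$ with singular value at most $\epsilon$. This subspace is the output of the first step.

The second step extracts the target's part of a subspace $L$. Take $d$ fresh disjoint blocks of target observations, with sample covariances $T_1,\dots,T_d$. Let $\FT(L)$ be the projector onto the leading $r_0$ eigenvectors, within $L$, of the symmetric part of
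\[
P_LT_1T_2\cdots T_dP_L .
\]
If $\dim L<r_0$, enlarge $L$ to dimension $r_0$ instead. Ties and enlargements are resolved uniformly at random. The product is unbiased for $P_L(\Sigma_0^*)^dP_L$. A high power is needed because compression to $L$ mixes non-white noise with the signal.

\begin{algorithm}[ht]
\caption{Knowledge transfer with a given operator.}\label{alg:one}
\begin{algorithmic}[1]
\REQUIRE a rule that computes $\cJ$ from the sample covariances; $\epsilon,\alpha\in(0,1)$; integers $d$, $r_0$.
\STATE null space step: compute $\cJ$ from the sources and the first $\lfloor(1-\alpha)n_0\rfloor$ target observations, and set $L=L(\cJ,\epsilon)$;
\STATE fine-tuning step: form $d$ blocks of size $\lfloor\alpha n_0/(2d)\rfloor$ from the next target observations;
\RETURN $\FT(L)$.
\end{algorithmic}
\end{algorithm}

\subsection{Unknown informative sources}

We make no attempt to estimate $\theta$ or to select sources. We run Algorithm \ref{alg:one} over a fixed dictionary and merge the results by fine-tuning once more.

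A \emph{pencil} of size $m'$ is an operator on $\R^{p\times m'}$ of the form
\[
Y\mapsto\sum\hS_{k_1}\cdots\hS_{k_j}\,Y\,C_{k_1\dots k_j},
\]
where the sum runs over finitely many words, possibly including the empty one, and the $m'\times m'$ coefficients are rational. Consider tuples consisting of a pencil, rational numbers $\epsilon,\alpha\in(0,1)$ and an integer $d\geq1$. The \emph{height} of a tuple is the largest of $m'$, $d$, the word lengths, and the absolute values of all numerators and denominators. Let $t_p$ be the largest $t$ such that at most $p^{1/2}$ tuples have height at most $t$. Then $t_p\to\infty$.

\begin{algorithm}[ht]
\caption{Non-oracle knowledge transfer.}\label{alg:two}
\begin{algorithmic}[1]
\REQUIRE the data and $r_0$.
\STATE reserve $\lceil\log\log p\rceil$ blocks of size $\lfloor p/\log p\rfloor$ at the end of the target sample;
\STATE run Algorithm \ref{alg:one} for every tuple of height at most $t_p$, skipping those that would use an empty block or a reserved observation;
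\STATE let $L$ be the sum of the ranges of these estimators and of the PCA projector $\tilde P_0$ of the unreserved target observations;
\RETURN $\hat P_0=\FT(L)$, computed from the reserved blocks.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:two} uses polynomially many matrix products and singular value decompositions, each of polynomial size.

\section{Statistical Theory}\label{sec:theo}

\begin{assumption}[PCA setup]\label{ass:1}
Model \eqref{eq:model} holds and, for a constant $C_0>1$: (a) $m\le C_0$, and all ratios $n_k/p$ and all eigenvalues of the $\Sigma_k^*$ lie in $[1/C_0,C_0]$; (b) $\delta_0\ge1/C_0$, and the $r_0$ largest eigenvalues of $\Sigma_0^*$ come from the block $\Lambda_0$.
\end{assumption}

Let $\Theta_p$ be the set of such $\theta$. The sources need no eigenvalue gap, and the target gap may be far below the spectral threshold. We first record that fine-tuning loses almost nothing.

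\begin{lemma}[Fine-tuning error]\label{lem:ft}
Let $\Sigma_0^*$ be fixed, with eigenvalues in $[1/C_0,C_0]$ and $\delta_0\ge1/C_0$. If $L$ is independent of the $d$ blocks, each of size $s$, then
\[
\E\tr(P_LP_0^*)-\E\tr\{\FT(L)P_0^*\}\le r_0(1-C_0^{-2})^d+r_0\{C(1+p/s)\}^d\Big(\frac{\E\dim L}{p}\Big)^{1/2},
\]
where $C$ depends only on $C_0$.
\end{lemma}

In the last step of Algorithm \ref{alg:two} we have $\dim L\le r_0(p^{1/2}+1)$, so the bound tends to zero. Hence $\hat P_0$ is asymptotically no worse than $\tilde P_0$ for \emph{arbitrary} sources independent of the target sample, whether or not \eqref{eq:model} holds. The same is true for any other estimator computed without the reserved blocks, once its range is added to $L$.

\subsection{Non-oracle knowledge transfer}

\begin{theorem}[Adaptive optimality]\label{theo:adapt}
For every $\alpha\in(0,1)$, the estimator of Algorithm \ref{alg:two} satisfies
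\[
\limsup_{p\to\infty}\ \sup_{\theta\in\Theta_p}\big\{R(\hat P_0;\theta)-R^*_\alpha(\theta)\big\}\le0 .
\]
\end{theorem}

The oracle knows which sources are informative, how their eigenvectors are inclined to those of the target, which studies share their noise, and every eigenvalue. It also has unlimited computing time. All of this together is worth less than any fixed fraction of the target sample. The supremum includes sources that are barely informative and shared subspaces that are not identifiable.

\subsection{The exact risk}

\begin{assumption}[Independently oriented noise]\label{ass:2}
Every batch is a single study. The matrices $E_k$ and $\Lambda_k=\diag(\ell_{k,1},\dots,\ell_{k,r_k})$ do not depend on $p$, and $n_k/p\to c_k$. The spectral distribution of $D_k$ converges to $\nu_k$, and $\ell_{k,i}>\max\operatorname{supp}\nu_k$ for all $k,i$.
\end{assumption}

Let $\psi_k$ and $\mu_k$ be the objects of Section \ref{sec:oracle} for study $k$. For $\xi_k\sim\mu_k$ and an $m\times m$ matrix $B\succeq0$, define
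\[
\Phi_k=I_m+\sum_{i=1}^{r_k}\{\varphi_{k,i}(\xi_k)-1\}e_{k,i}e_{k,i}^\top,\qquad
\cA_k(B)=\big\{\E(\Phi_k+B)^{-1}\big\}^{-1}-I_m-B .
\]
One may read $\cA_k(B)$ as the information that study $k$ adds when the others have supplied $B$. It involves only a one-dimensional integral. Consider the system
\begin{equation}\label{eq:fp}
A_k=\cA_k\Big(\sum_{j\ne k}A_j\Big),\qquad k=0,\dots,K .
\end{equation}
Iteration from $A_k=\E\Phi_k-I_m$ decreases to its largest positive semidefinite solution (Section \ref{sec:fp}). With this solution, put
\[
Q=I_m-\Big(I_m+\sum_{k=0}^KA_k\Big)^{-1}.
\]

\begin{theorem}[Exact risk]\label{theo:risk}
Under Assumptions \ref{ass:1} and \ref{ass:2},
\[
\lim_{p\to\infty}R(\hat P_0;\theta)=\lim_{p\to\infty}R^*(\theta)=2r_0-2\tr(E_0^\top QE_0).
\]
Moreover, $\E(U_0^\top\hat P_0U_0)\to E_0^\top QE_0$, while every sequence of estimators $\tilde P$, even one that knows $\theta$, satisfies $\limsup\E\|\tilde PUx\|^2\le x^\top Qx$ for all $x\in\R^m$.
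\end{theorem}

Thus $\hat P_0$ is optimal for all directions of the target subspace at once. For $K=0$ the formula gives $Q=\sum_ia_{0,i}e_{0,i}e_{0,i}^\top$, where
\[
a_{k,i}=\ell_{k,i}\max\{\psi_k'(\ell_{k,i}),0\}/\psi_k(\ell_{k,i})
\]
is the familiar squared cosine of individual PCA. We call $e_{k,i}$ \emph{supercritical} if $\psi_k'(\ell_{k,i})>0$, and \emph{subcritical} if $\psi_k'(\ell_{k,i})<0$.

\subsection{Transferable directions}

Let $\Pi_{k,\ell}$ be the projector onto the span of those $e_{k,i}$ with $\ell_{k,i}=\ell$. Decompose $\R^m$ orthogonally into minimal subspaces that are invariant under all $\Pi_{k,\ell}$, and call these \emph{components}.

\begin{theorem}[All or nothing]\label{theo:structure}
Under Assumptions \ref{ass:1} and \ref{ass:2}, the following hold.
\begin{itemize}
\item[(a)] $Q$ is block diagonal, and on each component it is either zero or positive definite.
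\item[(b)] It is positive definite on a component that is not orthogonal to some supercritical $e_{k,i}$.
\item[(c)] Suppose that every $e_{k,i}$ not orthogonal to a given component is subcritical. On symmetric operators of that component, define $\cL_k(B)=\E\{(\Phi_k^{-1}-I)B(\Phi_k^{-1}-I)\}$. Then $Q$ is positive definite on the component if and only if the linear map
\[
\mathbb L:(Y_k)_{k=0}^K\mapsto\Big(\cL_k\Big(\sum_{j\ne k}Y_j\Big)\Big)_{k=0}^K
\]
has spectral radius greater than one.
\end{itemize}
\end{theorem}

Components need not respect the division into shared and private subspaces. Information passes from one study to the next whenever their eigenvectors are not orthogonal. A source can therefore help even when its leading eigenspace is orthogonal to that of the target, provided that other sources link the two.

\section{Examples}\label{sec:ex}

\subsection{Private directions below the threshold}

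\begin{corollary}\label{cor:krylov}
Under Assumptions \ref{ass:1} and \ref{ass:2}, suppose that $\ell_{0,1},\dots,\ell_{0,r_0}$ are distinct and that some supercritical $e_{k,i}$ is orthogonal to none of $e_{0,1},\dots,e_{0,r_0}$. Then $E_0^\top QE_0$ is positive definite, whatever the values of $c_0$ and of the target's eigenvalue gaps.
\end{corollary}

The conclusion is different for the fine-tuning step of \citet{li2024}. Even with the exact shared subspace, that step is PCA on one projected study, whose largest spike is $\lambda_1^{\rm p}$ in their notation. If $\psi_0'(\lambda_1^{\rm p})\le0$, Theorem \ref{theo:risk} with $K=0$ shows that its output is asymptotically orthogonal to the private subspace.

The projection discards the covariance $\eta$ between shared and private directions, which enters their bounds only as a source of error. Take unit white noise, a known shared direction $u^{\rm s}$ and one private direction $u^{\rm p}$. In this basis let
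\[
\Sigma_0^*-I=\begin{pmatrix}1&\eta\\ \eta&\delta_{\rm p}\end{pmatrix},\qquad \delta_{\rm p}=c_0^{-1/2},\qquad\eta^2=\delta_{\rm p}/2 .
\]
Then $\psi_0'(1+\delta_{\rm p})=0$, and PCA after projection learns nothing about $u^{\rm p}$. But the part of $\hS_0u^{\rm s}$ orthogonal to $u^{\rm s}$ equals $\eta u^{\rm p}$ plus noise of squared length $2/c_0+o_p(1)$. Its squared cosine with $u^{\rm p}$ tends to $c_0^{1/2}/(c_0^{1/2}+4)$, which is close to one for large $c_0$.

\subsection{All studies below the threshold}

\begin{corollary}\label{cor:rankone}
Under Assumptions \ref{ass:1} and \ref{ass:2}, let each study have one spike, which is subcritical, with eigenvector $u_k$. Suppose that the graph joining $j$ and $k$ when $\langle u_j,u_k\rangle\ne0$ is connected, and put $\omega_k=1-(\int\varphi_{k,1}^{-2}\,d\mu_k)^{-1}$. The limiting optimal risk is below the trivial value $2$ if and only if the matrix
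\[
\big((\omega_j\omega_k)^{1/2}\langle u_j,u_k\rangle^2\big)_{j,k=0}^K
\]
has an eigenvalue greater than one. For a common eigenvector, the condition is $\sum_k\omega_k>1$.
\end{corollary}

Each noise spectrum thus affects the threshold through a single number. For unit white noise, a Marchenko--Pastur integral gives $\omega_k=c_k(\ell_{k,1}-1)^2$. For two studies the condition is $\langle u_0,u_1\rangle^4>(\omega_0^{-1}-1)(\omega_1^{-1}-1)$, which has the form of the known two-view threshold \citep{keup,zli}.

\section{Discussion}

We have shown that oracle performance in PCA transfer is attainable without knowing the geometry of the studies or their noise spectra, and we have computed that performance for independently oriented noise. The results have limits. The data are Gaussian, and the ranks and the number of studies are bounded. Noise covariances that are correlated without being equal are covered only by the guarantee after Lemma \ref{lem:ft}. For batches with several studies we prove optimality but give no formula. Finally, Algorithm \ref{alg:two} establishes attainability in polynomial time, but its dictionary grows slowly and we claim nothing about moderate $p$. A practical version would estimate the filters in \eqref{eq:J} directly.

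\begin{thebibliography}{99}\small
\bibitem[Baharav et al.(2025)]{baharav} Baharav, T., Nicol, P., Irizarry, R. and Ma, R. (2025). Stacked SVD or SVD stacked? A random matrix theory perspective on data integration. arXiv:2507.22170.
\bibitem[Baik et al.(2005)]{bbp} Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33.
\bibitem[Barbier et al.(2022)]{barbier} Barbier, J., Camilli, F., Mondelli, M. and S\'aenz, M. (2022). Bayes-optimal limits in structured PCA, and how to reach them. arXiv:2210.01237.
\bibitem[Belinschi et al.(2017)]{bms} Belinschi, S., Mai, T. and Speicher, R. (2017). Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem. \emph{J. Reine Angew. Math.} 732.
\bibitem[Collins et al.(2009)]{cgm} Collins, B., Guionnet, A. and Maurel-Segala, E. (2009). Asymptotics of unitary and orthogonal matrix integrals. \emph{Adv. Math.} 222.
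\bibitem[Collins and \'Sniady(2006)]{cs} Collins, B. and \'Sniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.} 264.
\bibitem[Du et al.(2026)]{du} Du, H., Hu, H. and Lepsveridze, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.
\bibitem[Dudeja et al.(2024)]{dudeja} Dudeja, R., Liu, S. and Ma, J. (2024). Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. arXiv:2405.18081.
\bibitem[Fan et al.(2019)]{fan2019} Fan, J., Wang, D., Wang, K. and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. \emph{Ann. Statist.} 47.
\bibitem[Haagerup(1997)]{haagerup} Haagerup, U. (1997). On Voiculescu's $R$- and $S$-transforms for free non-commuting random variables. \emph{Fields Inst. Commun.} 12.
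\bibitem[Keup and Zdeborov\'a(2024)]{keup} Keup, C. and Zdeborov\'a, L. (2024). Optimal thresholds and algorithms for a model of multi-modal learning in high dimensions. arXiv:2407.03522.
\bibitem[Kong and Valiant(2017)]{kong} Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. \emph{Ann. Statist.} 45.
\bibitem[Ledoit and P\'ech\'e(2011)]{ledoit} Ledoit, O. and P\'ech\'e, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. \emph{Probab. Theory Related Fields} 151.
\bibitem[Lehner(2001)]{lehner} Lehner, F. (2001). On the computation of spectra in free probability. \emph{J. Funct. Anal.} 183.
\bibitem[Li et al.(2026)]{lizeng} Li, W., Zeng, X., Li, W. and Li, Z. (2026). Features extraction across multi-source heterogeneous data. arXiv:2611.03001.
\bibitem[Li(2025)]{zli} Li, Z. (2025). The algorithmic phase transition in correlated spiked models. arXiv:2511.06040.
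\bibitem[Li et al.(2024)]{li2024} Li, Z., Qin, K., He, Y., Zhou, W. and Zhang, X. (2024). Knowledge transfer across multiple principal component analysis studies. arXiv:2403.07431.
\bibitem[Liu and Weng(2026)]{liuweng} Liu, D. and Weng, H. (2026). Robust multi-task learning for principal component analysis. arXiv:2609.20733.
\bibitem[Ma et al.(2026)]{magao} Ma, Z., Gao, C., Ma, R. and Duan, R. (2026). Transfer learning for singular subspace estimation: minimax optimality and principal-angle penalization. arXiv:2612.12296.
\bibitem[Opper and Winther(2005)]{opper} Opper, M. and Winther, O. (2005). Expectation consistent approximate inference. \emph{J. Mach. Learn. Res.} 6.
\bibitem[Reeves(2020)]{reeves} Reeves, G. (2020). Information-theoretic limits for the matrix tensor product. \emph{IEEE J. Sel. Areas Inf. Theory} 1.
\bibitem[Rossetti and Reeves(2023)]{rossetti} Rossetti, R. and Reeves, G. (2023). Approximate message passing for the matrix tensor product model. arXiv:2306.15580.
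\bibitem[Saade et al.(2014)]{saade} Saade, A., Krzakala, F. and Zdeborov\'a, L. (2014). Spectral clustering of graphs with the Bethe Hessian. \emph{NeurIPS} 27.
\bibitem[Silverstein(1995)]{silv} Silverstein, J. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. \emph{J. Multivariate Anal.} 55.
\bibitem[Silverstein and Choi(1995)]{sc} Silverstein, J. and Choi, S. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{J. Multivariate Anal.} 54.
\bibitem[Song et al.(2026)]{song} Song, X., Yang, Y. and Ma, C. (2026). Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.
\bibitem[Vershynin(2018)]{versh} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Yang et al.(2026)]{yangsenlu} Yang, X., Sen, S. and Lu, Y. M. (2026). Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.
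\bibitem[Yang and Ma(2025)]{yangma} Yang, Y. and Ma, C. (2025). Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336.
\end{thebibliography}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

Section \ref{sec:useful} collects known results and the properties of the filter. The remaining sections prove the statements in the order in which they appear.

\section{Useful Results}\label{sec:useful}

\begin{proposition}[\citealp{versh}, Chapters 4 and 7]\label{prop:cov}
Let $T$ be the sample covariance of $s$ independent $N(0,\Sigma)$ vectors in $\R^q$. Then $\E\|T-\Sigma\|_2\le C\|\Sigma\|_2\{(q/s)^{1/2}+q/s\}$. Suppose further that $s/q\to c\in(0,\infty)$ and that the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$. Then $\|T\|_2$ has bounded moments of every order and is almost surely bounded. If $c\neq1$, the nonzero eigenvalues of $T$ almost surely exceed a positive constant for large $q$.
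\end{proposition}

\begin{proposition}[\citealp{silv,sc}]\label{prop:mp}
Let the $n\times p$ matrix $X$ have independent $N(0,\Sigma)$ rows. Suppose that $n/p\to c\in(0,\infty)$ and that the spectral distribution of $\Sigma$ converges to a law $\nu$ with compact support in $(0,\infty)$. For $z\in\mathbb C^+$, the equation $\psi(w)=z$ has a unique root $w=w(z)$ in $\mathbb C^+$. Almost surely, $n^{-1}\tr(XX^\top/n-z)^{-1}\to-1/w$, and the spectral distribution of $X^\top X/n$ converges to the law $\mu$ with
\[
\int\frac{d\mu(x)}{z-x}=\frac wz\int\frac{d\nu(t)}{w-t}.
\]
The function $1/w$ extends continuously to $\R\setminus\{0\}$. The law $\mu$ has mass $\max(1-c,0)$ at $0$ and density $c\im w/(\pi|w|^2)$ on $(0,\infty)$. If $\ell>\max\operatorname{supp}\nu$ and $\psi'(\ell)>0$, then $w(\psi(\ell))=\ell$.
\end{proposition}

Since $\psi(w)\to\infty$ as $w\to\infty$, the function $w$ is bounded on bounded sets. It is therefore continuous and nonzero on $(0,\infty)$.

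\begin{proposition}[Voiculescu's theorem; \citealp{cs}]\label{prop:free}
Let finitely many independent real symmetric random matrices be invariant in law under orthogonal conjugation. If their norms are uniformly bounded and their spectral distributions converge in probability to nonrandom limits, then the expected normalized trace of any polynomial in them converges to the trace of that polynomial in free variables with the limiting laws.
\end{proposition}

\begin{lemma}[The filter]\label{lem:filter}
Fix a study under Assumptions \ref{ass:1} and \ref{ass:2}. For continuous $f$ of polynomial growth, $U_k^\top f(\hS_k)U_k\to\diag(\int f\,d\mu_{\ell_{k,i}})$ in $L^2$. Dropping $k$, the following hold for each spike $\ell$.
\begin{itemize}
\item[(a)] $\mu=\varphi_\ell\,\mu_\ell$, where $\varphi_\ell$ is continuous on $\operatorname{supp}\mu_\ell$ and is given by \eqref{eq:filter} for $x>0$.
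\item[(b)] $\int\varphi_\ell^{-1}d\mu=1-a_\ell$, where $a_\ell=\ell\max\{\psi'(\ell),0\}/\psi(\ell)$. If $\psi'(\ell)<0$, then $\varphi_\ell^{-1}$ is bounded on $\operatorname{supp}\mu$.
\item[(c)] For distinct $\ell$ with $a_\ell=0$, the functions $\varphi_\ell^{-1}-1$ are linearly independent in $L^1(\mu)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $X$ be the data matrix of the study. The matrices $Y=XU_k$ and $X_\perp=XU_k^\perp$ are independent, and the Schur complement formula gives
\[
U_k^\top(z-\hS_k)^{-1}U_k=z^{-1}\big\{I+n^{-1}Y^\top(X_\perp X_\perp^\top/n-z)^{-1}Y\big\}^{-1}.
\]
The Gaussian quadratic form converges in probability to $-\Lambda_k/w$. With Proposition \ref{prop:cov}, this proves the first claim, where
\[
\int\frac{d\mu_\ell(x)}{z-x}=\frac{w}{z(w-\ell)} .
\]

Wherever $x>0$ and $w(x)\ne\ell$, the measure $\mu_\ell$ has density $\ell\im w/(\pi x|w-\ell|^2)$. If $w(x)=\ell$, then $x=\psi(\ell)$, and the mass at this point is $\lim_{z\to x}(z-x)w/\{z(w-\ell)\}=\ell\psi'(\ell)/\psi(\ell)$. This case occurs when $\psi'(\ell)>0$, and it cannot occur when $\psi'(\ell)<0$ because a mass is nonnegative. Since \eqref{eq:filter} vanishes exactly where $w(x)=\ell$, we get $\mu=\varphi_\ell\mu_\ell$ on $(0,\infty)$.

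It remains to treat the origin. If $c>1$, it lies outside both supports. If $c<1$, it is an isolated point, $w(0)$ is the negative root of $\int t(t-w)^{-1}d\nu=c$, and $\varphi_\ell(0)=(1-c)\{1-\ell/w(0)\}>0$. If $c=1$, the imaginary part of $\psi(w)=z$ gives $\int t^2|w-t|^{-2}d\nu<1$, so
\[
|w|^2\int\frac{d\nu}{|w-t|^2}=\int\Big|1+\frac t{w-t}\Big|^2d\nu\le2\operatorname{Re}\frac zw .
\]
Hence $w\to0$ as $z\to0$, and $\mu_\ell$ has no atom at $0$. As $z=w^2\int(w-t)^{-1}d\nu$ in this case, $\varphi_\ell$ extends continuously with $\varphi_\ell(0)=\ell\int t^{-1}d\nu>0$. This proves (a). Part (b) follows from $\int\varphi_\ell^{-1}d\mu=\mu_\ell(\varphi_\ell>0)$ and compactness of the support.

If $a_\ell=0$, then $(\varphi_\ell^{-1}-1)\mu=\mu_\ell-\mu$, whose transform is $(w/z)\{(w-\ell)^{-1}-\int(w-t)^{-1}d\nu\}$. A linear relation among these transforms extends analytically in $w$, and the poles at the distinct $\ell$ force it to be trivial. This proves (c).
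\end{proof}

\section{Proof of Lemma \ref{lem:ft}}

Condition on $L$. We may assume $q=\dim L>r_0$. Let $M=P_L(\Sigma_0^*)^dP_L$ and $e=\|P_LT_1\cdots T_dP_L-M\|_2$. By interlacing, the $(r_0+1)$-th eigenvalue of $M$ is at most $\lambda_{r_0+1}^d$. By Weyl's inequality, every unit vector $v\in L$ orthogonal to the range of $\FT(L)$ therefore satisfies
\[
\lambda_{r_0}^d\,v^\top P_0^*v\le v^\top Mv\le\lambda_{r_0+1}^d+2e .
\]
Since $P_0^*$ has rank $r_0$, it follows that $\tr[\{P_L-\FT(L)\}P_0^*]\le r_0\{(1-C_0^{-2})^d+2C_0^de\}$. To bound $e$, write
\[
P_LT_1\cdots T_dP_L-M=\sum_{j=1}^dP_LT_1\cdots T_{j-1}(T_j-\Sigma_0^*)(\Sigma_0^*)^{d-j}P_L .
\]
Given $T_1,\dots,T_{j-1}$, the $j$-th term involves only the compression of $T_j-\Sigma_0^*$ to a fixed subspace of dimension at most $2q$. By Proposition \ref{prop:cov}, this compression has expected norm at most $C(1+p/s)(q/p)^{1/2}$, and $\E\|T_i\|_2\le C(1+p/s)$. Thus $\E e\le\{C(1+p/s)\}^d(q/p)^{1/2}$ with a larger $C$. Jensen's inequality finishes the proof. \qed

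\section{Proof of Theorem \ref{theo:adapt}}

Write $\mathcal X$ for all the data, and define the score
\[
F=U+\E(Z\mid U,\mathcal X)\,U,\qquad Z=\sum_{k=0}^K\frac{n_k}p\big\{\hS_k(\Sigma_k^*)^{-1}-(\Sigma_k^*)^{-1}\hS_k\big\}.
\]
The proof rests on three lemmas.

\begin{lemma}[Integration by parts]\label{lem:stein}
If $\cM$ is an operator on $\R^{p\times m}$ that depends only on the data and $\|\cM\|_2\le1$, then $|\E\langle F,\cM U\rangle-p^{-1}\E\Tr\cM|\le2m^2/p$.
\end{lemma}

\begin{lemma}[The score is linear]\label{lem:score}
Every sequence $\theta_p\in\Theta_p$ has a subsequence along which $m$ is constant and the following holds. For each $\zeta>0$ there is a fixed pencil $\cJ$ of size $m$ with
\begin{equation}\label{eq:approx}
\limsup\E\|F-\cJ U\|_F^2\le\zeta^2 .
\end{equation}
\end{lemma}

\begin{lemma}[The null space is sufficient]\label{lem:suff}
Let $\cJ$ be any data-dependent operator satisfying \eqref{eq:approx} with $\zeta\ge0$, and let $L=L(\cJ,\epsilon)$. Then $\E\dim L/p\le m^2(\epsilon+\zeta)+o(1)$ and, uniformly over estimators $\tilde P$,
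\[
\E\tr(\tilde PP_0^*)\le\E\tr(P_LP_0^*)+m^{1/2}\zeta/\epsilon+o(1).
\]
\end{lemma}

We first deduce the theorem. Since $R_\alpha^*$ is nondecreasing in $\alpha$, we may take $\alpha$ rational. It suffices to show that every sequence $\theta_p\in\Theta_p$, indexed by any infinite set of $p$, has a subsequence on which the upper limit is at most zero. Apply Lemma \ref{lem:score} to the experiment with $\lfloor(1-\alpha)n_0\rfloor$ target observations, which satisfies Assumption \ref{ass:1} with a larger $C_0$.

Fix $d$ and a rational $\epsilon\in(0,1)$, and take a pencil satisfying \eqref{eq:approx} with $\zeta=\epsilon^2$. By Lemma \ref{lem:suff}, and Lemma \ref{lem:ft} applied conditionally on the covariance matrices, Algorithm \ref{alg:one} with this tuple has risk at most
\[
R_\alpha^*(\theta_p)+2m^{1/2}\epsilon+2r_0(1-C_0^{-2})^d+2r_0(Cd/\alpha)^d(2m^2\epsilon)^{1/2}+o(1).
\]
For large $p$ this tuple is used by Algorithm \ref{alg:two}. The last step of that algorithm loses only $o(1)$ by Lemma \ref{lem:ft}, so the same bound holds for $\hat P_0$. Let $\epsilon\to0$ and then $d\to\infty$. \qed

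\subsection{Proof of Lemma \ref{lem:stein}}

Let $u,v$ be columns of $U$, and let $M$ be a data-dependent $p\times p$ matrix with $\|M\|_2\le1$. Let $\Omega_{ij}=\mathbf e_i\mathbf e_j^\top-\mathbf e_j\mathbf e_i^\top$, where $\mathbf e_i$ is the standard basis of $\R^p$. Denote by $\partial_{ij}$ the derivative at $t=0$ along
\[
(U,\Sigma_k^*)\mapsto(e^{t\Omega_{ij}}U,\ e^{t\Omega_{ij}}\Sigma_k^*e^{-t\Omega_{ij}}),
\]
with the data held fixed. The Gaussian likelihood $f$ satisfies $\partial_{ij}\log f=(p/2)\tr(\Omega_{ij}Z)=-pZ_{ij}$.

The joint law of $U$ and the $\Sigma_k^*$ is invariant under this flow and has compact support. Hence $\partial_{ij}\{(Mu)_iv_jf\}$ integrates to zero against that law, for each value of the data. Direct calculation gives
\[
\sum_{i,j}\partial_{ij}\{(Mu)_iv_j\}=\langle u,v\rangle\tr M-\langle u,Mv\rangle-(p-1)\langle Mu,v\rangle .
\]
Integrating over the data and dividing by $p$, we obtain
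\[
\big|\E\langle v+Zv,Mu\rangle-p^{-1}\langle u,v\rangle\E\tr M\big|\le2/p .
\]
Here $Z$ may be replaced by $\E(Z\mid U,\mathcal X)$. Summing over the $m^2$ blocks of $\cM$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:score}}

Pass to a subsequence on which $m$, the batches and the sizes of the $E_b$ are constant, and on which $n_k/p\to c_k$ and $E_b$, $\Lambda_k$ and the spectral distributions of the $D_b$ converge. We write $\approx$ when the Frobenius norm of a difference tends to zero in $L^2$.

Fix a batch $b$. Stack its $N=\sum_{k\in b}n_k$ observations as the rows of $X$, let $c=\sum_{k\in b}c_k$, and put
\[
\bar\Sigma=X^\top X/N,\qquad P^\perp=I_p-U_bU_b^\top,\qquad S=P^\perp\bar\Sigma P^\perp,\qquad H=P^\perp\bar\Sigma U_b .
\]
Let $\Xi=U_b^\perp O_bD_b^{-1}O_b^\top(U_b^\perp)^\top$ be the noise precision and $\Gamma=\E(\Xi\mid U,\mathcal X)$. Given $U$ and $\mathcal X$, the density of $O_b$ with respect to Haar measure is proportional to $\exp\{-N\tr(\Xi S)/2\}$. Thus $\Gamma$ depends only on $U_b$ and $S$.

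The laws of $U_b^\top\bar\Sigma^jU_b$ and $p^{-1}\tr(\Xi S^j)$ given $U,O_b$ do not depend on $U,O_b$. As functions of the underlying standard Gaussian matrix, their gradients have norm at most $C_jp^{-1/2}(1+\|\bar\Sigma\|_2)^j$. By the Gaussian Poincar\'e inequality their variances are $O(1/p)$. After a diagonal extraction, all of them converge in $L^2$ to constants.

\emph{Step 1: $\Gamma$ is a monotone function of $S$.} Work in an eigenbasis of $S$ on the range of $P^\perp$, with eigenvalues $s_i$. Sign changes of the coordinates preserve the conditional law of $\Xi$, so $\Gamma$ is diagonal. Averaging over the transposition of coordinates $i$ and $j$ shows that $\Gamma_{ii}-\Gamma_{jj}$ is the integral of
\[
(\Xi_{ii}-\Xi_{jj})\big\{e^{-N(s_i\Xi_{ii}+s_j\Xi_{jj})/2}-e^{-N(s_i\Xi_{jj}+s_j\Xi_{ii})/2}\big\}
\]
against a positive measure. The integrand is nonpositive if $s_i>s_j$ and zero if $s_i=s_j$. Hence $\Gamma=\gamma_p(S)$ on the range of $P^\perp$, for a random nonincreasing function $\gamma_p$ with values in $[1/C_0,C_0]$.

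\emph{Step 2: $\gamma_p$ is close to a fixed polynomial.} Let $\mu_p$ be the spectral distribution of $S$. By Proposition \ref{prop:mp}, it converges to a law $\mu$ with no atoms in $(0,\infty)$. For $j\ge1$,
\[
\int\gamma_p(x)x^j\,d\mu_p=\E\{p^{-1}\tr(\Xi S^j)\mid U,\mathcal X\}
\]
converges in $L^2$ to a constant $\beta_j$. Along a further subsequence, all these limits hold almost surely and $\|S\|_2$ stays bounded.

Fix such an outcome. By Helly's theorem, every subsequence of $\gamma_p$ has a pointwise limit point $\gamma$. Monotonicity gives $\gamma_p(x_p)\to\gamma(x)$ whenever $x_p\to x$ and $\gamma$ is continuous at $x$. The jumps of $\gamma$ are null for $x\mu(dx)$, so $\int\gamma x^jd\mu=\beta_j$ for all $j\ge1$. These identities determine $\gamma$ almost everywhere for $x\mu(dx)$, so $\gamma$ is nonrandom. It follows that for every polynomial $\pi$,
\[
p^{-1}\tr[\{\Gamma-\pi(S)\}^2S]\to\int(\gamma-\pi)^2x\,d\mu
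\]
almost surely, and in mean by uniform integrability. The right side can be made arbitrarily small.

\emph{Step 3: the score.} We have $\E\{(\Sigma_k^*)^{-1}\mid U,\mathcal X\}=U_b\Lambda_k^{-1}U_b^\top+\Gamma$. Since $\Gamma$ commutes with $S$,
\[
\bar\Sigma\Gamma-\Gamma\bar\Sigma=U_bH^\top\Gamma-\Gamma HU_b^\top .
\]
Given $U$, the matrix $XU_b$ has independent centred rows with bounded covariances and is independent of $XP^\perp$. As $H=(XP^\perp)^\top XU_b/N$, any matrix $M$ that depends only on $U$ and $XP^\perp$ satisfies
\begin{equation}\label{eq:H}
\E\|MH\|_F^2\le CN^{-1}\E\tr(MSM^\top).
\end{equation}
Taking $M=U^\top\Gamma$ gives $H^\top\Gamma U\approx0$. Also $U_b^\top\hS_kU\approx\Lambda_kE_b^\top$. The contribution of batch $b$ to $F-U$ is therefore $\approx F_bE_b^\top$, where
\begin{equation}\label{eq:Fb}
F_b=\sum_{k\in b}c_k(\hS_kU_b\Lambda_k^{-1}-U_b)-c\,\Gamma H .
\end{equation}

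By \eqref{eq:H} and Step 2, we may replace $\Gamma H$ by $\pi(S)H$ with an arbitrarily small limiting error. Now $S^jH=(P^\perp\bar\Sigma)^{j+1}U_b$. Substituting $P^\perp=I_p-U_bU_b^\top$ turns this into $\sum_i\bar\Sigma^iU_bC_i$, where the $C_i$ are polynomials in the matrices $U_b^\top\bar\Sigma^tU_b$. These converge to constants and have bounded moments of every order, so the $C_i$ may be replaced by their limits.

Finally, $U_b=UE_b$ and $\bar\Sigma=\sum_{k\in b}(n_k/N)\hS_k$. Summing over the batches and approximating the limiting coefficients by rational ones gives \eqref{eq:approx}. \qed

\subsection{Proof of Lemma \ref{lem:suff}}

Since $\|U\|_F^2=m$, Lemma \ref{lem:stein} and \eqref{eq:approx} give, uniformly over data-dependent $\cM$ with $\|\cM\|_2\le1$,
\begin{equation}\label{eq:SD}
\big|\E\langle\cJ U,\cM U\rangle-p^{-1}\E\Tr\cM\big|\le m^{1/2}\zeta+o(1).
\end{equation}
Let $\cP$ and $\cP'$ project onto the right and left singular vectors of $\cJ$ with singular value at most $\epsilon$. They have equal rank, and $|\langle\cJ U,\cP'U\rangle|\le m\epsilon$. Taking $\cM=\cP'$ and using $\dim L\le m\Tr\cP$ proves the first claim.

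There is a data-dependent $\cG$ with $\|\cG\|_2\le1/\epsilon$ and $\cG\cJ=\mathrm{Id}-\cP$. Let $P'$ be the projector onto the orthogonal complement of $L$ in $L+\ran\tilde P$. It has rank at most $r_0$. The columns of $\cP U$ lie in $L$, so $P'U=P'\cG\cJ U$ and
\[
\|P'U\|_F^2=\langle\cJ U,\cG^\top(P'U)\rangle .
\]
The operator $Y\mapsto\cG^\top(P'Y)$ has norm at most $1/\epsilon$ and rank at most $mr_0$. By \eqref{eq:SD}, $\E\|P'U\|_F^2\le m^{1/2}\zeta/\epsilon+o(1)$. The second claim follows because $\tilde P\preceq P_L+P'$ and $P_0^*\preceq UU^\top$. \qed

\section{Proof of Theorem \ref{theo:risk}}

We first study system \eqref{eq:fp}, then identify the score with $\cJ_pU$, and finally compute the risk. In the next subsection, $I=I_m$.

\subsection{The fixed point}\label{sec:fp}

Let $V_k=\ran E_k$, and let $V_k^+$ be the span of the supercritical $e_{k,i}$. By Lemma \ref{lem:filter}, $\Phi_k$ is bounded and almost surely positive definite, with $\E\Phi_k^{-1}=I-\sum_ia_{k,i}e_{k,i}e_{k,i}^\top$. For $x\in\R^m$ and a centred random vector $y=y(\xi_k)$, put
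\[
\Delta_k(x,y)=\E\{(x+y)^\top\Phi_k(x+y)\}-\|x\|^2 .
\]

\begin{lemma}\label{lem:var}
Let $B\succeq0$. Then $\Delta_k\ge0$ and
\begin{equation}\label{eq:var}
x^\top\cA_k(B)x=\min_{y}\big\{\Delta_k(x,y)+\E(y^\top By)\big\}.
\end{equation}
The unique minimizer is $y=R_kx$, where $R_k=(\Phi_k+B)^{-1}\{\E(\Phi_k+B)^{-1}\}^{-1}-I$. Moreover:
\begin{itemize}
\item[(a)] If the minimizer has $\Delta_k(x,y)=0$, then $\cA_k(B)x=0$.
\item[(b)] $\cA_k(B)x=0$ if and only if $x\perp V_k^+$ and $B(\Phi_k^{-1}-I)x=0$ almost surely.
\item[(c)] $\ran\cA_k(B)=V_k^++\sum_\ell\Pi_{k,\ell}\ran B$.
\end{itemize}
\end{lemma}

\begin{proof}
The expression in braces in \eqref{eq:var} equals $\E\{(x+y)^\top(\Phi_k+B)(x+y)\}-x^\top(I+B)x$. The vector $(\Phi_k+B)(x+R_kx)$ is constant, so completing the square around $R_kx$ proves \eqref{eq:var} and uniqueness. For $B=0$ the minimum is $\sum_ia_{k,i}(1-a_{k,i})^{-1}\langle x,e_{k,i}\rangle^2$. Hence $\Delta_k\ge0$, with equality exactly when $x\perp V_k^+$ and $y=(\Phi_k^{-1}-I)x$.

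If the minimizer has $\Delta_k=0$, then both $\Phi_k(x+y)$ and $(\Phi_k+B)(x+y)$ are constant. So $By$ is constant and centred, hence zero. This proves (a), and (b) follows from the same description of the zeros of $\Delta_k$.

For $x\perp V_k^+$ we have $B(\Phi_k^{-1}-I)x=\sum_{\ell:a_\ell=0}\{\varphi_\ell^{-1}(\xi_k)-1\}B\Pi_{k,\ell}x$. By Lemma \ref{lem:filter}(c), this vanishes exactly when all $B\Pi_{k,\ell}x$ do. Taking orthogonal complements gives (c).
\end{proof}

By \eqref{eq:var}, $\cA_k$ is monotone and $0\preceq\cA_k(B)\preceq\E\Phi_k-I$. By monotone convergence, it is continuous along decreasing sequences. For $\epsilon\ge0$, consider
\begin{equation}\label{eq:fpeps}
A_k=\cA_k(B_k),\qquad B_k=\epsilon I+\sum_{j\ne k}A_j .
\end{equation}
Iteration from $A_k=\E\Phi_k-I$ decreases to a solution $A^\epsilon$. By induction, $A^\epsilon$ dominates every \emph{subsolution}, meaning every tuple with $0\preceq A_k\preceq\cA_k(B_k)$. As $\epsilon\downarrow0$, $A^\epsilon$ decreases to a solution of \eqref{eq:fp} that dominates $A^0$, and hence equals $A^0$. Therefore
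\[
G_\epsilon:=\Big\{(1+\epsilon)I+\sum_kA_k^\epsilon\Big\}^{-1}\uparrow I-Q .
\]

For $A=A^0$, let $W=\ran Q=\ran A_k+\ran B_k$. Lemma \ref{lem:var}(c) gives $\Pi_{k,\ell}W\subset\ran A_k\subset W\cap V_k$. Thus
\begin{equation}\label{eq:W}
W\text{ is invariant under every }\Pi_{k,\ell},\qquad\ran A_k=W\cap V_k .
\end{equation}

\begin{lemma}[Losing a few target observations]\label{lem:cont}
Let $Q'$ be the value of $Q$ when $c_0$ is replaced by $c'$. Then $Q'\succeq Q-o(1)I$ as $c'\uparrow c_0$.
\end{lemma}

\begin{proof}
Mark the objects belonging to $c'$ with a prime, and write $\psi_{c'}$ for the corresponding $\psi_0$. Let $x>0$ be such that $\im w(x)>0$. By Rouch\'e's theorem, for $(c',z)$ near $(c_0,x)$ the equation $\psi_{c'}(w)=z$ has a root near $w(x)$. For $z\in\mathbb C^+$ it is the root of Proposition \ref{prop:mp}, by uniqueness. So the density of $\mu_0'$ and the primed filters converge at $x$. If $c_0<1$, the atom and the filters at $0$ converge as well. The $a_{0,i}$ are continuous in $c_0$, so $\E(\Phi_0')^{-1}\to\E\Phi_0^{-1}$.

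Apply Fatou's lemma to the quadratic forms of $(\Phi_0')^{-1}-(\Phi_0'+B)^{-1}\succeq0$. This yields $\E(\Phi_0'+B)^{-1}\preceq\E(\Phi_0+B)^{-1}+o(1)I$, and hence
\begin{equation}\label{eq:lsc}
\cA_0'(B)\succeq\cA_0(B)-o(1)I\qquad\text{for each }B\succeq0 .
\end{equation}

Let $A=A^0$ and fix $t\in(0,1)$. If $y$ is the minimizer in \eqref{eq:var} for $tB_k$, using it as a competitor for $B_k$ gives
\[
x^\top\cA_k(tB_k)x\ge t\,x^\top A_kx+(1-t)\Delta_k(x,y).
\]
By Lemma \ref{lem:var}(a) and (b), the last term is positive unless $A_kx=0$. Thus $\cA_k(tB_k)\succeq tA_k$, strictly on $W\cap V_k$. The matrix $\cA_0'(tB_0)$ is positive semidefinite, has range in $V_0$, and leaves $W$ invariant by \eqref{eq:W}. It is therefore block diagonal with respect to $W\cap V_0$ and its complement. By \eqref{eq:lsc}, $\cA_0'(tB_0)\succeq tA_0$ for $c'$ near $c_0$. So $tA$ is a subsolution of the primed system, and $Q'\succeq I-(I+t\sum_kA_k)^{-1}$. Let $t\uparrow1$.
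\end{proof}

\subsection{The limiting operator}

\begin{lemma}\label{lem:ident}
Under Assumptions \ref{ass:1} and \ref{ass:2}, $\E\|F-\cJ_pU\|_F^2\to0$.
\end{lemma}

\begin{proof}
It suffices to argue along the subsequences of Lemma \ref{lem:score}. Fix $k$ and $i$. Put $\ell=\ell_{k,i}$ and $u=Ue_{k,i}$, and let $v$ be $u$ plus the $i$-th column of \eqref{eq:Fb}. The limits of the $U_k^\top\hS_k^tU_k$ are diagonal by Lemma \ref{lem:filter}. So Step 3 of the proof of Lemma \ref{lem:score} gives, for each $\zeta>0$, a scalar polynomial $f$ with $\limsup\E\|v-f(\hS_k)u\|^2\le\zeta^2$.

The matrix $\Gamma$ depends only on study $k$. Lemma \ref{lem:stein}, applied to that study alone, therefore gives $\E\langle v,g(\hS_k)u\rangle\to\int g\,d\mu_k=\int g\varphi_\ell\,d\mu_\ell$ for bounded continuous $g$. Hence
\[
\Big|\int g(f-\varphi_\ell)\,d\mu_\ell\Big|\le\zeta\|g\|_{L^2(\mu_\ell)},
\]
and so $\|f-\varphi_\ell\|_{L^2(\mu_\ell)}\le\zeta$. It follows that $\limsup\E\|v-\varphi_\ell(\hS_k)u\|^2\le4\zeta^2$. Let $\zeta\to0$ and sum over $k$ and $i$.
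\end{proof}

In particular, \eqref{eq:SD} holds for $\cJ_p$ with $\zeta=0$. To evaluate the traces in it, take $\xi_0,\dots,\xi_K$ to be free, in a von Neumann algebra with a faithful trace. Let $\mathsf E$ apply this trace entrywise to $m\times m$ matrices, and put
\[
J=I_m+\sum_{k=0}^K(\Phi_k-I_m).
\]

The eigenvector matrix of $\Sigma_k^*$ can be generated from an independent Haar matrix by applying at most $r_k$ reflections that carry its first $r_k$ columns to $U_k$. Thus $f(\hS_k)$ differs by a matrix of rank at most $2r_k$ from $f(\hS_k^\circ)$, where the $\hS_k^\circ$ are independent and orthogonally invariant. Apply Proposition \ref{prop:free}, after truncating their eigenvalues at a large constant, and use polynomial approximation. For continuous $f$ and a symmetric $m\times m$ matrix $\Pi$, acting by right multiplication, we obtain
\begin{equation}\label{eq:trace}
p^{-1}\E\Tr\{\Pi f(\cJ_p)\}\to\tr\{\Pi\,\mathsf Ef(J)\}.
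\end{equation}
If $f\ge0$ is supported on $(-\infty,0]$, then $\langle\cJ_pU,f(\cJ_p)U\rangle\le0$. So \eqref{eq:SD} and \eqref{eq:trace} give $\tr\mathsf Ef(J)=0$. Hence $J\succeq0$.

\begin{lemma}\label{lem:resolvent}
For $\epsilon>0$, $\mathsf E(J+\epsilon)^{-1}=G_\epsilon$.
\end{lemma}

\begin{proof}
Let $A=A^\epsilon$, let $B_k$ be as in \eqref{eq:fpeps}, and let $R_k$ be the matrix of Lemma \ref{lem:var} for $B_k$. Then $\E(\Phi_k+B_k)^{-1}=G_\epsilon$ for every $k$. So $R_k$ is bounded and centred, and $(I+R_k)^{-1}=G_\epsilon(\Phi_k+B_k)$. Since $B_k-G_\epsilon^{-1}=-I-A_k$,
\begin{equation}\label{eq:alg}
G_\epsilon(J+\epsilon)=I+\sum_k\{(I+R_k)^{-1}-I\}.
\end{equation}

Let $S_{n,k}$ be the sum of the products $R_{k_1}\cdots R_{k_n}$ with adjacent indices distinct and $k_n=k$. Put $Y_{n,k}=\mathsf E(S_{n,k}^*S_{n,k})$. By freeness, products with different index sequences are orthogonal, and
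\[
Y_{n+1,k}=\E\Big\{R_k^\top\Big(\sum_{j\ne k}Y_{n,j}\Big)R_k\Big\}.
\]
Since $\Delta_k\ge0$, \eqref{eq:var} gives $\E(R_k^\top B_kR_k)\preceq A_k$. Also $I\preceq B_k/\epsilon$, and $\sum_{j\ne k}A_j\preceq\rho B_k$ for some $\rho<1$. By induction, $Y_{n,k}\preceq\epsilon^{-1}\rho^{n-1}A_k$. Hence $T=I+\sum_{n,k}S_{n,k}$ converges in $L^2$.

Let $T^{(k)}$ be the part of this orthogonal series made of products that begin with $R_k$. Then $T^{(k)}=R_k(T-T^{(k)})$, that is, $(I+R_k)^{-1}T=T-T^{(k)}$. By \eqref{eq:alg}, $G_\epsilon(J+\epsilon)T=T-\sum_kT^{(k)}=I$. Since $J+\epsilon$ is invertible, $(J+\epsilon)^{-1}=TG_\epsilon$. The claim follows from $\mathsf ET=I$.
\end{proof}

\subsection{The risk}

\emph{Lower bound.} Fix $\epsilon>0$. Let $\cG=g(\cJ_p)$ with $g(x)=1/\{\max(x,0)+\epsilon\}$, and put $U'=\cG\cJ_pU$. Let $\Pi$ be a projector on $\R^m$, acting by right multiplication. By \eqref{eq:SD}, \eqref{eq:trace} and Lemma \ref{lem:resolvent},
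\begin{align*}
\E\|(U-U')\Pi\|_F^2&=\tr\Pi-2\E\langle\cJ_pU,\cG\Pi U\rangle+\E\langle\cJ_pU,\cG\Pi\cG\cJ_pU\rangle\\
&\to\tr\Pi-2\tr(\Pi G_\epsilon)+\tr[\Pi\,\mathsf E\{J(J+\epsilon)^{-2}\}]\ \le\ \tr\{\Pi(I-G_\epsilon)\}.
\end{align*}
For a data-dependent subspace $L$, \eqref{eq:SD} also gives
\[
\E\|P_LU'\|_F^2=\E\langle\cJ_pU,\cG P_L\cG\cJ_pU\rangle\le C\epsilon^{-2}\,\E\dim L/p+o(1).
\]
By the triangle inequality,
\begin{equation}\label{eq:upper}
(\E\|P_LU\Pi\|_F^2)^{1/2}\le[\tr\{\Pi(I-G_\epsilon)\}]^{1/2}+C\epsilon^{-1}(\E\dim L/p)^{1/2}+o(1).
\end{equation}
Take $L=\ran\tilde P$, and let $p\to\infty$ and then $\epsilon\to0$. A rank-one $\Pi$ gives the last claim of the theorem. The choice $\Pi=\Pi_0:=E_0E_0^\top$ gives $\liminf R^*\ge2r_0-2\tr(\Pi_0Q)$.

\emph{Upper bound.} Let $L=L(\cJ_p,\epsilon')$. By Lemma \ref{lem:suff}, $\E\dim L/p\le m^2\epsilon'+o(1)$. Choose a continuous $f$ with values in $[0,1]$ that equals one near $0$ and vanishes outside $[-\epsilon',\epsilon']$. Then $\|P_LU\|_F^2\ge\langle U,f(\cJ_p)U\rangle$. Write $1-f(x)=x\tilde f(x)$, so that $\tilde f$ is continuous, vanishes near $0$, and is at most $1/x$ for $x>0$. By \eqref{eq:SD}, \eqref{eq:trace} and monotone convergence,
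\[
\liminf\E\|P_LU\|_F^2\ge m-\tr\mathsf E\tilde f(J)\ge m-\lim_{\epsilon\downarrow0}\tr G_\epsilon=\tr Q .
\]
Subtract the bound \eqref{eq:upper} for $\Pi=I-\Pi_0$, and let $\epsilon'\to0$ and then $\epsilon\to0$. This gives
\[
\liminf_{\epsilon'\to0}\ \liminf_{p\to\infty}\E\tr(P_LP_0^*)\ge\tr(\Pi_0Q).
\]

Apply this to the experiment with $c'=(1-\alpha)c_0$, and fine-tune as in Algorithm \ref{alg:one}. By Lemma \ref{lem:ft}, letting $\epsilon'\to0$ and then $d\to\infty$ gives $\limsup R^*\le2r_0-2\tr(\Pi_0Q')$. Lemma \ref{lem:cont} lets us send $\alpha\to0$, which proves the formula for $\lim R^*$.

That formula holds for every value of $c_0$, so $R_\alpha^*\to2r_0-2\tr(\Pi_0Q')$. Theorem \ref{theo:adapt} and Lemma \ref{lem:cont} now give the limit of $R(\hat P_0;\theta)$. Finally, every limit point of $\E(U_0^\top\hat P_0U_0)$ is dominated by $E_0^\top QE_0$ and has the same trace, so it equals $E_0^\top QE_0$. \qed

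\section{Proof of Theorem \ref{theo:structure}}

All $\Phi_k$ are block diagonal with respect to the components, and so are the iterates that define $A=A^0$. Hence $Q$ is block diagonal. By \eqref{eq:W}, the intersection of $W$ with a component is invariant, so it is zero or the whole component. This proves (a). Lemma \ref{lem:var}(c) gives $V_k^+\subset W$, which proves (b).

For (c), restrict all matrices to the component. There $\Phi_k^{-1}$ is bounded and $\E\Phi_k^{-1}=I$, by Lemma \ref{lem:filter}(b). The map $\mathbb L$ preserves the cone of positive semidefinite tuples.

Suppose $A\ne0$. The competitor $y=(\Phi_k^{-1}-I)x$ in \eqref{eq:var} has $\Delta_k=0$, so $x^\top A_kx\le x^\top\cL_k(B_k)x$. If equality holds, then $y$ is the minimizer, and $A_kx=0$ by Lemma \ref{lem:var}(a). Thus $\cL_k(B_k)-A_k$ is positive semidefinite, with kernel contained in that of $A_k$. It follows that $\mathbb L(A)\succeq(1+\kappa)A$ for some $\kappa>0$. Iterating this inequality shows that the spectral radius exceeds one.

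Conversely, suppose that the spectral radius is $\rho>1$. The Perron--Frobenius theorem for cones gives a nonzero tuple $Y\succeq0$ with $\mathbb L(Y)=\rho Y$. Expanding the inverses gives $\cA_k(tB)=t\cL_k(B)+O(t^2)$. By Lemma \ref{lem:var}(b), $\cA_k(tB)$ and $\cL_k(B)$ have the same kernel. Hence $\cA_k(t\sum_{j\ne k}Y_j)\succeq tY_k$ for small $t>0$. So $tY$ is a subsolution, and $A\ne0$. \qed

\section{Proofs of Corollaries \ref{cor:krylov} and \ref{cor:rankone}}

For Corollary \ref{cor:krylov}, the supercritical vector $e_{k,i}$ lies in $W$. By \eqref{eq:W}, so does $\Pi_{0,\ell_{0,j}}e_{k,i}$, which is a nonzero multiple of $e_{0,j}$. Hence $V_0\subset\ran Q$, and $E_0^\top QE_0$ is positive definite.

For Corollary \ref{cor:rankone}, write $e_k=e_{k,1}$. An invariant subspace either contains $e_k$ or is orthogonal to it. By connectedness, $\spn(e_0,\dots,e_K)$ is therefore a component. Put $\chi_k=\int\varphi_{k,1}^{-2}d\mu_k-1$, which is positive by Lemma \ref{lem:filter}(b) and (c). Then $\cL_k(B)=\chi_k(e_k^\top Be_k)e_ke_k^\top$.

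Let $M=(\langle u_j,u_k\rangle^2)_{j,k}$. The nonzero eigenvalues of $\mathbb L$ are those of the entrywise nonnegative matrix $\diag(\chi_k)(M-I)$. Its spectral radius is at most one exactly when $M\preceq I+\diag(\chi_k^{-1})=\diag(\omega_k^{-1})$. Theorems \ref{theo:risk} and \ref{theo:structure}(c) complete the proof. \qed

\end{document}
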